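# Optimistic Optimization of Gaussian Process Samples Is Nearly Bayes-Optimal, Kernel by Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

*Optimistic optimization* maximizes a Gaussian process sample with $N$ evaluations in $\mathcal O(N\log N)$ time, because it never forms a posterior. Grosse, Zhang and Hennig bounded its cumulative regret by $\tilde{\mathcal O}(N^{1-\alpha/m})$ in dimension $m$, for kernels whose canonical metric is $\alpha$-Hölder. We ask how much regret must be paid for this speed, and find that the answer is almost none. For every isotropic Hölder kernel whose spectral density is monotone and has a polynomial lower bound, an optimistic tree search comes within a polylogarithmic factor of the Bayes-optimal noiseless policy *for that kernel*. The search uses a short table of quantiles. A table computable in polylogarithmic time still gives a factor $N^{o(1)}$, and hence the optimal regret exponent in $\mathcal O(N\log N)$ total time. For the original algorithm and any fixed stationary kernel with a spectral density, we also improve the exponent $1-\alpha/m$ to $\max\{0,1-2\alpha/((2-\alpha)m)\}$. There is a kernel on which no policy has a smaller exponent.

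## 1 Introduction

Bayesian optimization (BO) with a Gaussian process (GP) prior spends most of its computation on updating a posterior and maximizing an acquisition function. Grosse, Zhang and Hennig [1] avoid both steps. Their method, GP-OO, turns the kernel into a dissimilarity and passes it to optimistic optimization (OO), a tree search driven by a priority queue. Their Proposition 2 bounds the cumulative regret by $\tilde{\mathcal O}(N^{1-\alpha/m})$ on finite subsets of $[0,1]^m$.

This exponent cannot be lowered uniformly over all Hölder kernels, since a hard kernel can be built for each budget [2]. It can nevertheless be far from the truth for the kernel at hand. Among kernels with the same $\alpha$, some allow polylogarithmic regret and others force polynomial regret. The appropriate benchmark is therefore the smallest expected regret that any policy attains under the given prior, with unlimited computation.

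We show that OO essentially meets this benchmark. Section 3 describes the method, GP-QOO, whose utility is a local average plus a quantile of the fine-scale fluctuations. Section 5 states the comparison with the Bayes-optimal policy, followed by explicit rates, including a sharper one for GP-OO itself. The proofs are in the Supplement.

## 2 Background

### 2.1 Bayesian Optimization (BO)

Let $\mathcal X=[0,1]^m$ and let $f\sim\mathcal{GP}(0,k)$ have continuous paths. Write
$$f^*=\max_{\mathcal X}f,\qquad \operatorname{gap}(x)=f^*-f(x),\qquad d(x,y)^2=\mathbb E(f(x)-f(y))^2 .$$
A *policy* chooses $x_1,\dots,x_N\in\mathcal X$ sequentially, using its past observations and an independent random seed. Its cumulative regret is $R_N=\sum_{n\le N}\operatorname{gap}(x_n)$. The *Bayes-optimal regret* is
$$\mathcal R_N^*(k)=\inf_{\text{policies}}\mathbb E R_N .$$
Observations are exact unless stated otherwise. If they carry independent $\mathcal N(0,\lambda)$ noise, we write $\mathcal R^*_{N,\lambda}(k)$. The Euclidean norm is denoted by $|\cdot|$.

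**Assumption 1.** For a fixed $p\ge m+1$:

- (a) $k(x,y)=\int_{\mathbb R^m}\cos(\xi\cdot(x-y))S(\xi)\,d\xi$, where $S$ is a nonincreasing function of $|\xi|$;
- (b) $k(x,x)\le p$ and $d(x,y)\le N^p|x-y|^{1/p}$;
- (c) $S(\xi)\ge N^{-p}(1+|\xi|)^{-p}$.

Part (a) holds for the Matérn, squared exponential, rational quadratic and powered exponential kernels, and for their sums and products, because all are scale mixtures of squared exponentials. Parts (b) and (c) allow length scales and amplitudes to vary polynomially with $N$. Part (c) says that $f$ has finite smoothness. It is removed in Corollary 1.

### 2.2 Optimistic Optimization (OO)

OO [3] maintains the leaves of a hierarchical partition. Each cell $c$ has a center $x_c$ and a utility $U(c)$, and the leaf of largest utility is replaced by its children. With regular partitions, GP-OO halves a longest side and uses
$$U(c)=f(x_c)+\beta^{1/2}\Delta(c),\qquad \Delta(c)=\max_{x\in c}d(x,x_c).$$

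The bonus has to cover every cause of variation inside a cell. A slope enlarges it, although the slope vanishes at an interior maximum. Fine-scale roughness enlarges it as well, and also makes $f(x_c)$ an unreliable summary of the cell. The next section treats these effects separately.

## 3 From the Kernel to a Near-Optimal Utility

Put $L=\log N$, $\delta=L^{-16}$ and $r_j=2^{-j}$. Let $T$ be the power of two in $[\delta^{-4},2\delta^{-4})$. Let $\varrho$ be the largest power of two with $N^p\varrho^{1/p}\le N^{-4}$. We have not optimized the powers of $L$.

### 3.1 A second-order dissimilarity

Define
$$D(x,v)=2f(x)-f(x+v)-f(x-v),\qquad \omega(r)^2=\int\min(1,r^4|\xi|^4)S(\xi)\,d\xi .$$
For $\|v\|_\infty\le r$, the standard deviation of $D(x,v)$ is $\mathcal O(\omega(r))$. The function $\omega$ is nondecreasing, and $\omega(tr)\le t^2\omega(r)$ for $t\ge1$.

The final depth is $J=\min\{j\ge0:\omega(r_j)\le1/N\}$. Set
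$$\omega_j=\max\{\omega(r_j),1/N\},\qquad \varepsilon_j=L^{-6}\omega_j .$$

### 3.2 Choosing the partitioning

The slope need not vanish at a boundary maximum, so we refine the cells towards the boundary. Cut $[\varrho,1/2]$ at the powers of two and mirror these intervals about $1/2$. Their $m$-fold products are $\mathcal O(L^m)$ *boxes* covering $[\varrho,1-\varrho]^m$.

Consider a box with widths $w_1,\dots,w_m$. Its *direction* is an index $i$ with maximal $w_i$. Its cells of depth $j$ form the regular grid with sides $\min(w_l,r_j)/T$, $l=1,\dots,m$. We use the depths
$$\min\{J,\log_2(T/w_i)\}\le j\le J,$$
and the cells at the first of these depths are the *roots*. Each box has at most $T^{2m}$ roots, and each cell has at most $2^m$ children.

In coordinate $l$ the box is at least $w_l$ away from the boundary. Hence, for $x,y$ in one cell of depth $j$,
$$v=T(y-x)\quad\text{satisfies}\quad \|v\|_\infty\le r_j,\qquad x\pm v\in\mathcal X. \tag{1}$$
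If $j<J$, then also $x\pm tr_j\mathbf e_i\in\mathcal X$ for $0\le t\le T$.

### 3.3 A quantile for the supremum of a cell

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put
$$\chi(s)=\chi_0\big((|s|-1)/\delta\big),\qquad \phi(t)=\frac1{2\pi}\int\chi(s)\cos(ts)\,ds .$$
For depth $j<J$ and direction $i$, split $f$ into a fine and a coarse part,
$$Z(x)=\int_0^T\phi(t)D(x,tr_j\mathbf e_i)\,dt,\qquad F=f-Z .$$
We suppress $(j,i)$, which are always those of the cell under discussion.

The coarse part can be estimated from local evaluations. Draw $t_1,\dots,t_{T^7}$ independently and uniformly from $[0,T]$, once for the whole run, and set
$$\hat F(c)=f(x_c)-T^{-6}\sum_{s=1}^{T^7}\phi(t_s)D(x_c,t_sr_j\mathbf e_i).$$

The fine part determines the bonus. For $1\le K\le N$, call $z_c$ *$K$-admissible* if
$$\mathbb P\Big(\max_cZ>z_c+\varepsilon_j\Big)\le\frac2N,\qquad \mathbb P\Big(\max_cZ\ge z_c-\varepsilon_j\Big)\ge\frac1{KN}. \tag{2}$$
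The $(1-1/N)$-quantile of $\max_cZ$ is $1$-admissible. By stationarity, one number per box and depth suffices. The resulting table has $\mathcal O(L^{m+1})$ entries and does not depend on the sample $f$.

### 3.4 GP-QOO

The utility of a cell of depth $j$ is
$$U(c)=\hat F(c)+z_c+6\varepsilon_j\quad(j<J),\qquad U(c)=f(x_c)+L^2\omega_J\quad(j=J).$$

> **Algorithm 1 (GP-QOO).** Stop as soon as $N$ evaluations have been made.
> 1. Compute the utilities of all roots and put the roots in a priority queue.
> 2. Remove a cell $c$ of largest utility.
> 3. If $c$ has depth $J$, spend the remaining budget at $x_c$.
> 4. Otherwise compute the utilities of its children, insert them, and return to step 2.

Every evaluation, including those in $\hat F$, counts towards the budget and the regret. Each insertion follows at least one evaluation, so with a binary heap the search takes $\mathcal O(N\log N)$ time.

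## 4 Related Work

**Work without a posterior.** The closest work is [1], which builds on Munos [3]. Grill, Valko and Munos [4] show that OO finds an $\epsilon$-maximizer of Brownian motion with $\mathcal O(\log^2(1/\epsilon))$ evaluations. Their count of near-optimal cells is specific to Brownian motion.

**Work with a posterior.** Shekhar and Javidi [5] combine a tree with a posterior. De Freitas, Smola and Zoghi [6] obtain nearly exponential convergence for smooth samples with a well-behaved maximum; see also [7]. For noiseless Matérn bandits with $1/2<\nu<m$, Iwazaki [8] proves the rate $\tilde{\mathcal O}(N^{1-\nu/m})$. It is stated for functions in the reproducing kernel Hilbert space (RKHS), and the underlying variance bounds also apply to GP samples. The recent results [9, 10] concern RKHS functions too. These papers give rates for particular kernel families and do not compare with $\mathcal R_N^*(k)$.

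**Index policies.** Our bonus is modeled on Weitzman's reservation value [11], which is optimal for independent alternatives, and on the quantile index of Bayes-UCB [12]. Xie et al. [13] use Weitzman's index as a posterior-based acquisition function. Its optimality does not carry over to correlated priors.

**Work on Gaussian maxima.** Relating near-maximality to the location of the maximum by a Cameron–Martin shift is an idea of Molchan [14]. Conditioning on the maximizer and shifting along its covariance function goes back to Ylvisaker [15]. Block et al. [16] and Ota [17] show that $\epsilon$-maximizers lie within canonical distance of order $\sqrt\epsilon$. Proposition 2(a) uses a volume form of this phenomenon. Finite-range decompositions are a standard tool in renormalization [18]. Addario-Berry and Maillard [19] prove query lower bounds for Gaussian fields on trees, using the independence of unexplored subtrees.

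## 5 Regret

The main result compares GP-QOO with every policy under the same prior.

**Proposition 1.** *There are constants $b=b(m)$, $C=C(m,p)$ and $N_0=N_0(m,p)$ with the following property. If $N\ge N_0$ and $k$ satisfies Assumption 1, then GP-QOO with $K$-admissible bonuses satisfies*
$$\mathbb ER_N\le CK(\log N)^b\,\big(1+\mathcal R_N^*(k)\big). \tag{3}$$
*In particular:*

*(a) With exact quantiles, the factor in (3) is polylogarithmic.*

*(b) There are bonuses, computable in polylogarithmically many operations, for which the factor is at most $\exp(C(\log N)^{4/5})=N^{o(1)}$. The total run-time, including the table, is then $\mathcal O(N\log N)$.*

In (b) we count arithmetic operations. We treat as given polylogarithmically many explicit integrals: values of $\phi$ and of the normal distribution function, and weighted integrals of $S$. A table good enough for a polylogarithmic factor can be simulated offline in time polynomial in $N$.

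The idea of the proof is as follows. The search loses regret on *promising* cells, whose utility reaches $f^*$, and on *misleading* cells, which contain the optimum but have too low a utility. Every policy has to pay for both kinds. Visiting a cell of depth $j$ costs about $\omega_j$. If a promising cell is left unvisited, then resampling its fine part makes it optimal with probability about $1/N$, and this costs about $N\omega_j$. A misleading cell has a fine part of probability about $1/N$, so finding it takes about $N$ visits, and missing it again costs about $N\omega_j$.

For infinitely smooth kernels the same comparison holds if the benchmark has a tiny amount of noise.

**Corollary 1.** *Suppose that $k$ satisfies only (a) and (b) of Assumption 1, and that observations have noise variance $\lambda\in[N^{-p},N^{-8}]$. Let $k_{3/2}$ be the unit Matérn-$3/2$ kernel. Configure GP-QOO for the kernel $k+N^{-2p-8}k_{3/2}$ and the parameter $2p+9$. Then Proposition 1 holds with $\mathcal R^*_{N,\lambda}(k)$ in place of $\mathcal R_N^*(k)$.*

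We next determine how large the regret exponent of a fixed kernel can be. The upper bound holds for the unmodified search of [1].

**Proposition 2.** *Let $0<\alpha\le1$ and $\kappa=\dfrac{2\alpha}{(2-\alpha)m}$.*

*(a) Suppose $k(x,x)=1$ and $C_0^{-1}|x-y|\le d(x,y)\le C_0|x-y|^\alpha$ on $[0,1]^m$. Then GP-OO with regular partitions and $\beta=(\log N)^2$ satisfies*
$$\mathbb ER_N=\mathcal O\big(N^{\max\{0,1-\kappa\}}(\log N)^{m+2}\big).$$

*(b) If $\kappa<1$, there is one kernel, satisfying these hypotheses and Assumption 1 for all large $N$, such that*
$$\limsup_{N\to\infty}\frac{\log\mathcal R_N^*(k)}{\log N}=1-\kappa .$$

The lower bound on $d$ in (a) is automatic for a fixed stationary kernel with a spectral density (Fact 4 below). Since $\kappa>\alpha/m$, the exponent is strictly smaller than that of [1]. For $\alpha=1$ and $m\ge2$ it falls from $1-1/m$ to $1-2/m$. The domain no longer has to be finite.

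The standard kernels are much easier than this worst case, and they need neither averages nor quantiles.

**Proposition 3.** *Let $k$ be a fixed kernel satisfying (a) and (b) of Assumption 1. Suppose that for some $C_0,\gamma>0$,*
$$\omega(\rho)\ge C_0^{-1}(\rho/r)^\gamma\,\omega(r)\qquad(0<r\le\rho\le1).$$
*Then Algorithm 1 with $U(c)=f(x_c)+L^2\omega_j$ at every depth has polylogarithmic expected regret.*

The squared exponential and rational quadratic kernels have $\omega(r)\asymp r^2$. Matérn kernels have $\omega(r)\asymp r^{\min(\nu,2)}$, with an extra factor $\sqrt{\log(e/r)}$ when $\nu=2$. All of them are covered, in every dimension. For comparison, [1] gives $\tilde{\mathcal O}(N^{1-1/m})$ for its smooth examples, and the variance bounds of [8] give $\tilde{\mathcal O}(N^{1-\nu/m})$ when $1/2<\nu<m$.

## 6 Conclusion

For isotropic kernels with monotone spectrum, giving up the posterior costs at most a polylogarithmic factor in expected cumulative regret. The optimal exponent of each kernel is attainable at the run-time of a priority queue.

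The results have limits. Our bounds are in expectation, and Markov's inequality turns them into bounds of confidence $1-\epsilon$ only at the price of a factor $1/\epsilon$. The powers of $\log N$ in GP-QOO are large, and we make no claim about practical budgets. For kernels that violate Assumption 1(c), we have not proved (3) against policies with exact observations.

## Supplement: Theoretical Analysis

### A.1 Background

Throughout, $N$ is large. The letter $C$ denotes constants depending only on $m$ and $p$, and $\Lambda$ denotes factors $CL^b$ with $b$ depending only on $m$. Both may change from line to line. Distances between points and sets are measured in the maximum norm.

A quantity is *negligible* if it is $\mathcal O(N^{-A})$ for every $A$, uniformly over kernels, cells and policies. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. There are only polynomially many cells, so such events can be intersected over all cells.

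We use four facts.

1. **Uniform deviation.** Let $Y$ be a continuous centered Gaussian field on a subset of $[-1,1]^{2m}$, with standard deviation at most $\sigma$ and canonical metric at most $N^C|x-y|^{1/p}$. Then $\sup|Y|\le L\sigma+N^{-4}$ w.o.p. To see this, take a union bound over a sufficiently fine net of polynomial size, and bound the remaining increments by Dudley's bound and the Borell–TIS inequality.

2. **Cameron–Martin shift.** If $h$ has RKHS norm $\|h\|\le1/L$, then $\mathbb P(f+h\in E)\le e\,\mathbb P(f\in E)+\text{negligible}$ for every measurable $E$. Indeed, under the shifted law the log-likelihood ratio is $\mathcal N(\|h\|^2/2,\|h\|^2)$, so it is at most $1$ w.o.p. For even $a$, the function $y\mapsto\int\cos(\xi\cdot(y-x))a(\xi)S(\xi)d\xi$ has squared norm at most $\int a^2S$.

3. **Comparison of maxima [20].** If $X,Y$ are centered Gaussian vectors in $\mathbb R^n$ and $|\mathbb E(X_s-X_t)^2-\mathbb E(Y_s-Y_t)^2|\le\eta$ for all $s,t$, then $|\mathbb E\max X-\mathbb E\max Y|\le\sqrt{\eta\log n}$.

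4. **Characteristic functions.** For a fixed probability density $w$ on $\mathbb R^m$, one has $\int(1-\cos\xi\cdot v)w(\xi)d\xi\ge\min(1,|v|^2)/C_w$. Use a Taylor bound for small $v$, and continuity and the Riemann–Lebesgue lemma for the rest.

Fact 4 for the uniform density on a ball gives $\omega(r)\le C\sup_{|v|\le r}d(0,v)$. Thus $\omega(\varrho)\le CN^{-4}$, $r_J\ge\varrho$ and $J\le CL$. By Fact 1, w.o.p. on $\mathcal X$,
$$|f|\le CL,\qquad |f(x)-f(y)|\le N^{-3}\ \text{ whenever }\|x-y\|_\infty\le\varrho. \tag{4}$$
Gaussian concentration also gives $\mathbb E\sup_{\mathcal X}f^2\le CL^2$. Hence events of negligible probability contribute negligibly to $\mathbb ER_N$.

Counting box by box shows that, for $t\ge1$,
$$\text{a cube of side }tr_j\text{ meets at most }C(LTt)^m\text{ cells of depth }j. \tag{5}$$

For fixed $j<J$ and $i$, let $\mu$ be the spectral measure of $f(r_j\,\cdot)$, with density $\tilde S(\xi)=r_j^{-m}S(\xi/r_j)$. Then $\omega_j^2=\int\min(1,|\xi|^4)d\mu$. In these coordinates, $Z$ is obtained from $f$ by the Fourier multiplier $q(\xi_i)$, where
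$$q(s)=\int_{-T}^T\phi(t)(1-\cos ts)\,dt .$$
The same integral over $\mathbb R$ equals $1-\chi(s)$. We have $|\phi|\le1$, and four integrations by parts give $|\phi(t)|\le C\delta^{-3}t^{-4}$. Since $T\ge\delta^{-4}$,
$$|q(s)-1+\chi(s)|\le C\delta\min(1,s^2),\qquad |q(s)|\le C\min(1,s^2). \tag{6}$$
On a sphere of radius at least $1/\delta$, the set $\{|\xi_i|\le2\}$ has relative measure at most $C\delta$. Therefore
$$\int_{|\xi|>A}|1-q(\xi_i)|\,d\mu\le C\delta\,\mu(|\xi|>A)\qquad(A\ge1/\delta). \tag{7}$$

### A.2 Bounds within a cell

**Lemma 1.** *W.o.p. the following hold for all depths and cells.*

*(i) If $x,y,2x-y\in\mathcal X$ and $\|x-y\|_\infty\le tr_j$, where $t\in\{1,T\}$ and $j\le J$, then $\operatorname{gap}(y)\le2\operatorname{gap}(x)+CLt^2\omega_j$.*

*(ii) For $j<J$, $\sup_{\mathcal X}|Z|\le CL\omega_j$ and $|\hat F(c)-F(x_c)|\le\varepsilon_j$. This remains true if each observation is perturbed by at most $N^{-3}$.*

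*(iii) If a cell $c$ of depth $j<J$ contains a point $x$ with $\operatorname{gap}(x)\le L^2\omega_j$, then $|F(y)-F(x)|\le\varepsilon_j$ for all $y\in c$.*

**Proof of Lemma 1.** (i) Fact 1 gives $|D(x,y-x)|\le CLt^2\omega_j$ uniformly. Now use
$$\operatorname{gap}(y)+\operatorname{gap}(2x-y)=2\operatorname{gap}(x)+D(x,y-x)$$
and $\operatorname{gap}(2x-y)\ge0$.

(ii) By (6), $\operatorname{Var}Z\le C\omega_j^2$, so Fact 1 gives the first claim. Given $f$, the difference $f(x_c)-\hat F(c)$ is an average of $T^7$ independent variables with mean $Z(x_c)$. On the event in (i) they are bounded by $CLT^3\omega_j$. By Hoeffding's inequality the error is w.o.p. at most $CL^2T^{-1/2}\omega_j\le\varepsilon_j/2$. Perturbations add at most $(1+4T)N^{-3}\le\varepsilon_j/2$.

(iii) Split $F=F_1+F_2$ according to the rescaled frequencies $|\xi|\le1/\delta$ and $|\xi|>1/\delta$. By (7), $\operatorname{Var}F_2\le C\delta\omega_j^2$. The second derivatives of $F_1$ have standard deviation at most $C\delta^{-2}r_j^{-2}\omega_j$. By Fact 1, w.o.p. on $\mathcal X$,
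$$|F_2|\le CL^{-7}\omega_j,\qquad |f-F_1|\le CL\omega_j,\qquad r_j^2\|\nabla^2F_1\|\le CL\delta^{-2}\omega_j .$$
Take $v=T(y-x)$. By (1), $f(x\pm v)\le f^*$, so $F_1(x\pm v)-F_1(x)\le CL^2\omega_j$. Taylor's formula for both signs gives $|v\cdot\nabla F_1(x)|\le CL\delta^{-2}\omega_j$. A second application gives
$$|F_1(y)-F_1(x)|\le CL\delta^{-2}\omega_j/T\le CL\delta^2\omega_j .$$
Adding $2\sup|F_2|$ proves the claim. ∎

Admissible bonuses satisfy
$$-\varepsilon_j\le z_c\le CL\omega_j. \tag{8}$$
The lower bound follows from (2) and $\mathbb P(\max_cZ\ge0)\ge1/2$. The upper bound follows from (2) and (ii), because $1/(KN)\ge N^{-2}$ is not negligible.

### A.3 Upper bound on the regret

Call a cell $c$ of depth $j<J$

- *promising* if $F(x_c)+z_c+8\varepsilon_j\ge f^*$;
- *misleading* if it contains a point of gap at most $N^{-3}$ and $\max_cZ>z_c+3\varepsilon_j$.

Let $P_j$ and $M_j$ be the numbers of such cells. They are functions of $f$ alone.

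**Lemma 2.** *Even if the observations carry errors that are w.o.p. at most $N^{-3}$, GP-QOO satisfies*
$$\mathbb ER_N\le\Lambda\Big(1+\sum_{j<J}\omega_j\,\mathbb E[P_j+NM_j]\Big).$$

**Proof of Lemma 2.** Work on the event where (4), Lemma 1 and the error bound hold. Let $x^\circ$ be the projection of a maximizer onto $[\varrho,1-\varrho]^m$, so that $\operatorname{gap}(x^\circ)\le N^{-3}$. Fix a chain of cells containing $x^\circ$, from a root down to depth $J$.

For a cell of this chain with depth $j<J$, Lemma 1(ii) and (iii) give
$$U(c)\ge F(x^\circ)+z_c+4\varepsilon_j\ge f^*+z_c+3\varepsilon_j-Z(x^\circ).$$
This is at least $f^*$ unless $c$ is misleading, and at least $f^*-CL\omega_j$ in any case. At depth $J$, (1) and Lemma 1(i) give $\operatorname{gap}(x_c)\le CL\omega_J$, so $U(c)\ge f^*$.

At every selection the queue contains a cell of the chain. Hence every selected cell satisfies
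$$U(c)\ge f^*-\Gamma,\qquad \Gamma=CL\sum_{j<J}\omega_jM_j .$$

Let a cell $c$ of depth $j$ be selected. By (8) and Lemma 1(ii), $\operatorname{gap}(x_c)\le\Gamma+CL^2\omega_j$. Apply Lemma 1(i) first to the centers of its children, and then to the points used in their averages. Every evaluation caused by this selection has gap at most $4\Gamma+\Lambda\omega_j$. There are three cases.

*Case 1: $j=J$.* Each evaluation costs at most $4\Gamma+\Lambda/N$.

*Case 2: $j<J$ and $\Gamma>\varepsilon_j$.* Then $\omega_j\le L^6\Gamma$, so each evaluation costs at most $\Lambda\Gamma$.

*Case 3: $j<J$ and $\Gamma\le\varepsilon_j$.* Then $c$ is promising by Lemma 1(ii). It is expanded once, using at most $\Lambda$ evaluations, at total cost at most $\Lambda\omega_j$.

Initializing the roots costs at most $\Lambda$ by (4). Altogether,
$$R_N\le\Lambda\Big(1+N\Gamma+\sum_{j<J}\omega_jP_j\Big).$$
Taking expectations proves the lemma. ∎

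### A.4 Lower bound on the regret of every policy

For a power of two $\rho\ge\varrho$, a *$\rho$-tile* is a nonempty set $\mathcal X\cap\rho(n+[0,1)^m)$ with $n\in\mathbb Z^m$. It is *$u$-good* if it contains a point of gap at most $u$. The next lemma uses only Assumption 1(b) on $\mathcal X$ and $d(x,y)>0$ for $x\ne y$.

**Lemma 3.** *Let $u\ge N^{-2}$. Suppose that for each $x\in\mathcal X$ there is a function $h_x$ of RKHS norm at most $1/L$ that is maximal at $x$ and satisfies $h_x(x)-h_x(y)\ge4u$ whenever $y\in\mathcal X$ and $\|y-x\|_\infty\ge\rho$.*

*(i) The expected number of $u$-good $\rho$-tiles is at most $C$.*

*(ii) Suppose also that $h_x(y)=0$ for these $y$. Then, for every policy, the expected number of $u$-good $\rho$-tiles at distance at least $\rho$ from all queries is at most $C\,\mathbb ER_N/(Nu)+N^{-2}$.*

**Proof of Lemma 3.** Use the grid $\mathcal X\cap\varrho\mathbb Z^m$, which has polynomial size. Almost surely the values of $f$ on it are distinct. Say that a grid point *leads* if it maximizes $f$ among the grid points of its tile. For grid points $x$, define the sets of paths
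$$E_x=\{x\text{ leads},\ \operatorname{gap}(x)\le2u\},$$
$$E_x'=\{x\text{ leads},\ f(x)\ge f(y)+2u\text{ for all }y\in\mathcal X\text{ with }\|y-x\|_\infty\ge\rho\}.$$
On the event (4), every $u$-good tile contains an $x$ for which $E_x$ occurs. Adding $h_x$ maps $E_x$ into $E_x'$. By Fact 2,
$$\sum_x\mathbb P(E_x)\le e\sum_x\mathbb P(E_x')+\text{negligible}. \tag{9}$$
Two points for which $E'_x$ occurs lie in different tiles and are less than $\rho$ apart. So at most $3^m$ of these events occur together, which proves (i).

For (ii), fix the seed of the policy. Intersect both $E_x$ and $E_x'$ with the event that all queries are at distance at least $\rho$ from the tile of $x$. On this event $h_x$ vanishes at every query. By induction over the steps, the policy then makes the same queries on $f+h_x$ as on $f$. Thus (9) also holds for the intersected events.

Each intersected event $E_x'$ implies $R_N\ge2Nu$. By Markov's inequality their probabilities sum to at most $3^m\,\mathbb ER_N/(2Nu)$. Averaging over the seed proves (ii). ∎

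**Lemma 4.** *If $\omega(\rho)\ge1/N$, the expected number of $(\omega(\rho)/L^2)$-good $\rho$-tiles is at most $C$.*

**Proof of Lemma 4.** Put $a(\xi)=\min(1,\rho^2|\xi|^2)$ and
$$h_x(y)=\frac1{L\omega(\rho)}\int\cos(\xi\cdot(y-x))a(\xi)S(\xi)\,d\xi .$$
This function is maximal at $x$ and has norm at most $1/L$. For $|v|\ge\rho$ and $t>0$, Fact 4 for the uniform density on an annulus gives
$$\int_{t/2\le|\xi|\le t}(1-\cos\xi\cdot v)\,a\,d\xi\ \ge\ \frac{t^m}C\min(1,\rho^2t^2)^2\ \ge\ \frac1C\int_{|\xi|\le t}a^2\,d\xi .$$
The left side only increases if we integrate over the whole ball. By Assumption 1(a), $S$ is a nonnegative mixture of indicators of centered balls. Hence
$$h_x(x)-h_x(x+v)\ge\omega(\rho)/(CL)\ge4\omega(\rho)/L^2,$$
and Lemma 3(i) applies. ∎

The next lemma shows that $Z$ is close to a component of $f$ whose values at distant places are independent.

**Lemma 5.** *Fix $j<J$ and a direction $i$. On an enlarged probability space, $f=G+H$ with independent continuous stationary Gaussian fields $G$ and $H$ such that:*

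- *the covariance of $G$ vanishes at distances at least $Tr_j$;*
- *$\sup_{\mathcal X}|Z-G|\le\varepsilon_j$ w.o.p.*

**Proof of Lemma 5.** We work in rescaled coordinates and write $\tilde S(\xi)=\tilde s(|\xi|)$ and $\Omega=\{|\xi_i|>1\}$. Note that $\mu(\Omega)\le\omega_j^2$. The marginal density of $\xi_i$ is nonincreasing in $|\xi_i|$, so
$$\mu(1-\delta\le|\xi_i|\le1+\delta)\le8\delta\,\mu(\tfrac12\le|\xi_i|\le\tfrac34)\le C\delta\omega_j^2. \tag{10}$$

*Construction.* Let $\psi_0$ be the probability density proportional to
$$\prod_{l=1}^m\prod_{n\ge1}\Big(\frac{\sin(\xi_l/n^2)}{\xi_l/n^2}\Big)^2 .$$
This product is the characteristic function of a sum of independent uniform variables. Since $2\sum n^{-2}<4$, the Fourier transform of $\psi_0$ is supported in $(-4,4)^m$. The factors with $n^2\le|\xi_l|/e$ show that $\psi_0(\xi)\le C\exp(-\sqrt{|\xi|}/C)$.

Put $\psi(\xi)=(T/4)^m\psi_0(T\xi/4)$. As $T\delta\ge L^{48}$, the quantity $\eta=\sup_{|\xi|>\delta}(1+|\xi|)^p\psi(\xi)$ is negligible. Define
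$$S_0(\xi)=\tilde s(|\xi|+\delta)\,\mathbf 1\{\xi\in\Omega,\ |\xi|\le1/\varrho\},\qquad S_G=(1-\delta)\,S_0*\psi .$$
The Fourier transform of $S_G$ is supported in $(-T,T)^m$. This gives the required range of dependence.

*Domination.* Split $\psi=\psi_1+\psi_2$ into its parts on $|\xi|\le\delta$ and $|\xi|>\delta$. Monotonicity of $\tilde s$ and the definition of $\eta$ give
$$S_0*\psi_1\le\tilde S\,\mathbf 1\{|\xi_i|>1-\delta\},\qquad S_0*\psi_2\le C\eta\varrho^{-p}(1+|\xi|)^{-p}. \tag{11}$$
By Assumption 1(c), $\tilde S\ge N^{-p}\varrho^p(1+|\xi|)^{-p}$. So the second term in (11) is at most $\delta\tilde S$. Its integral is negligible because $p>m$.

It follows that $S_G\le(1-\delta)(1+\delta)\tilde S\le\tilde S$. Take $G$ and $H$ independent, with spectral densities $S_G$ and $\tilde S-S_G$. Both have continuous versions by Assumption 1(b).

*Approximation.* On $\Omega$ we have $|\xi|+\delta\le(1+\delta)|\xi|$. A change of variables, (10) and $\mu(|\xi|>1/\varrho)\le\omega(\varrho)^2\le CN^{-8}$ give
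$$\int S_0\ge(1+\delta)^{-m}\mu(|\xi_i|>1+\delta)-\mu(|\xi|>1/\varrho)\ge\mu(\Omega)-C\delta\omega_j^2 .$$
By (10) and (11), $\int_{\Omega^c}S_G\le C\delta\omega_j^2$. Since $S_G\le\tilde S$,
$$\|S_G-\tilde S\mathbf 1_\Omega\|_1=\mu(\Omega)-\int S_G+2\int_{\Omega^c}S_G\le C\delta\omega_j^2 .$$
The field $Z-G$ has spectral density $(1-q)^2S_G+q^2(\tilde S-S_G)\le C\tilde S$. By (6) and (10), its variance is at most
$$C\|S_G-\tilde S\mathbf 1_\Omega\|_1+\int_\Omega(1-q)^2d\mu+\int_{\Omega^c}q^2d\mu\le C\delta\omega_j^2 .$$
Fact 1 now gives $\sup|Z-G|\le CL^{-7}\omega_j\le\varepsilon_j$ w.o.p. ∎

**Lemma 6.** *For every $j<J$ and every policy, with expected regret $\mathcal R$,*
$$\omega_j\,\mathbb E[P_j+NM_j]\le K\Lambda(1+\mathcal R).$$

**Proof of Lemma 6.** It suffices to count the cells of one direction $i$. Take $G,H$ from Lemma 5, and write $\omega=\omega_j$, $\varepsilon=\varepsilon_j$, $\rho=Tr_j$ and $\sigma^2=\operatorname{Var}G$. By (2) and Lemma 5,
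$$\mathbb P\Big(\max_cG>z_c+2\varepsilon\Big)\le\frac3N,\qquad \mathbb P\Big(\max_cG\ge z_c-2\varepsilon\Big)\ge\frac1{2KN}. \tag{12}$$

*Step 1: visited cells.* Call $c$ *visited* if some query is at distance less than $3\rho$ from it. Let $V$ be the number of visited cells.

Let $\mathcal G_c$ be the $\sigma$-field generated by the seed, by $H$, and by the values of $G$ at distance at least $\rho$ from $c$. The restriction $G|_c$ is independent of $\mathcal G_c$. Until the policy first chooses a point at distance less than $3\rho$ from $c$, it observes only values determined by $\mathcal G_c$. Hence the event that $c$ is visited belongs to $\mathcal G_c$.

An $r_j$-tile containing a query is either $(\omega/L^2)$-good or contributes at least $\omega/L^2$ to the regret. By (5), each such tile accounts for at most $\Lambda$ visited cells. Lemma 4 therefore gives
$$\omega\,\mathbb EV\le\Lambda(1+\mathcal R). \tag{13}$$

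*Step 2: unvisited cells.* Suppose $\sigma\ge L^{-8}\omega$, and put $u=\sigma/(4L)\ge N^{-2}$. Let $W$ be the number of unvisited cells that are within distance $\rho$ of a point of gap at most $u$. The $\rho$-tile of such a point is at distance at least $\rho$ from all queries. By (5), each tile accounts for at most $\Lambda$ cells.

The function $h_x=\operatorname{Cov}(G(x),G(\cdot))/(L\sigma)$ has maximum $4u$ at $x$ and vanishes at distances at least $\rho$. Its RKHS norm is at most $1/L$, because $\int S_G^2/\tilde S\le\sigma^2$. Lemma 3(ii) gives
$$N\omega\,\mathbb EW\le\Lambda(1+\mathcal R). \tag{14}$$

*Step 3: misleading cells.* W.o.p. every misleading cell satisfies $\max_cG>z_c+2\varepsilon\ge\varepsilon$. If $\sigma<L^{-8}\omega$, this has negligible probability by Fact 1, and $\mathbb EM_j$ is negligible.

Otherwise, every unvisited misleading cell is counted by $W$. For the visited ones we use independence and (12):
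$$\sum_c\mathbb P\Big(c\text{ visited},\ \max_cG>z_c+2\varepsilon\Big)\le\frac3N\,\mathbb EV .$$
By (13) and (14), $N\omega\,\mathbb EM_j\le\Lambda(1+\mathcal R)$.

*Step 4: promising cells.* Every promising cell satisfies
$$\operatorname{gap}(x_c)\le z_c+8\varepsilon+\sup_{\mathcal X}|Z|. \tag{15}$$

Suppose first that $\sigma\le L^{-4}\omega$. Then $\sup|Z|\le L\sigma+2\varepsilon$ w.o.p., so (2) forces $z_c\le L\sigma+3\varepsilon$. The right side of (15) is then at most $\omega/L^2$. Lemma 4 and (5) give $\mathbb EP_j\le\Lambda$.

Now suppose that $\sigma>L^{-4}\omega$, so that $u\ge12\varepsilon$. Let $f_c^{\rm out}$ be the supremum of $f$ over the points of $\mathcal X$ at distance at least $\rho$ from $c$, with $\sup\emptyset=-\infty$. Define
$$A_c=\Big\{c\text{ unvisited},\ \min_cH+z_c+10\varepsilon\ge f_c^{\rm out}\Big\}\in\mathcal G_c,\qquad B_c=\Big\{\max_cG\ge z_c-2\varepsilon\Big\}.$$
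By (8), (15) and Lemma 1(ii), w.o.p. Lemma 1(iii) applies at the center of every promising cell. On such a cell,
$$H=F+(Z-G)\ge F(x_c)-2\varepsilon .$$
Hence w.o.p. $A_c$ occurs for every unvisited promising cell.

On $A_c\cap B_c$ we have $\max_cf\ge f_c^{\rm out}-12\varepsilon$. If $f_c^{\rm out}=f^*$, then $c$ contains a point of gap at most $u$. If not, a maximizer lies within $\rho$ of $c$. In both cases $c$ is counted by $W$. Since $A_c$ and $B_c$ are independent, (12) gives
$$\sum_c\mathbb P(A_c)\le2KN\sum_c\mathbb P(A_c\cap B_c)\le2KN\,\mathbb EW .$$
Thus $\mathbb EP_j\le\mathbb EV+2KN\,\mathbb EW+\text{negligible}$. Inequalities (13) and (14) complete the proof. ∎

### A.5 Computing the bonuses

One way to fill the table is to simulate $N^2$ copies of $Z$ on a grid of mesh $\varrho/T$ in $c$, and take the empirical $(1-1/N)$-quantile of their maxima. By Fact 1 and Chernoff's bound, the result is $2$-admissible w.o.p. A much faster way is to replace $Z$ by a branching random walk.

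**Lemma 7.** *A $K$-admissible bonus with $K=\exp(CL^{4/5})$ can be computed in $L^{\mathcal O(1)}$ operations.*

**Proof of Lemma 7.** In this proof $\sigma^2=\operatorname{Var}Z$. If $\sigma\le\varepsilon_j/L^2$, then $z_c=0$ is $2$-admissible by Fact 1. Assume the contrary.

*The walk.* Translate the lower corner of $c$ to the origin and put $n=\log_2(T/\varrho)\le CL$. Consider the points of $2^{-n}\mathbb Z^m$ in the half-open cell. They are the sums $x=\sum_{l=1}^n2^{-l}x^{(l)}$ with digits $x^{(l)}\in\{0,1\}^m$. Here a coordinate of $x^{(l)}$ is free if $2^{-l}$ is smaller than the corresponding side of $c$, and is zero otherwise.

Set $V_0=0$, $V_n=\sigma^2$ and
$$V_l=\int_{|\xi|\le2^l}q(r_j\xi_i)^2S(\xi)\,d\xi\qquad(0<l<n).$$
Attach an independent $\mathcal N(0,V_l-V_{l-1})$ variable to every digit string of length $l$. Let $Y(x)$ be the sum of these variables over the prefixes of $x$. Let $\bar Y$ be the expected maximum over the grid and over $N$ independent copies of $Y$, and define $\bar Z$ likewise. We take
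$$z_c=\bar Y+L^{3/10}\sigma,$$
where $\bar Y$ may be computed with an error of at most $\sigma$.

To compute it, round the increments to multiples of $\sigma/L^2$ and truncate them at about $\pm L\sigma$. This changes $\bar Y$ by less than $\sigma$. The maximum of the rounded walk takes $\mathcal O(L^4)$ values. Its distribution function is obtained from the leaves upwards, with one convolution and one power per level, followed by an $N$-th power.

*Comparison.* We claim that
$$|\bar Y-\bar Z|\le C\sigma L^{1/4}\sqrt{\log L}. \tag{16}$$
Mark the levels $1$ and $n$, and every $l$ for which $(V_{l-1},V_l]$ contains a multiple of $\sigma^2/\sqrt L$. Freeze all levels within $h=\lceil\log_2L\rceil$ of a mark. At most $C\sqrt L\log L$ levels are frozen.

Take two points whose frozen digits are zero and which first differ at level $l$. Let $v$ be their difference, and let $l_-<l<l_+$ be the neighboring marks. Their digits agree up to level $l_-+h$, and both digits at level $l_+-h>l$ vanish. Therefore
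$$2^{h-l_+}\le\|v\|_\infty\le2^{-h-l_-}.$$
Their $Y$-covariance is $V_{l-1}=V_{l_-}+\mathcal O(\sigma^2/\sqrt L)$. Their $Z$-covariance is $\int\cos(\xi\cdot v)q^2S$, which we split at $2^{l_-}$ and at $A=2^{l_+-1}$.

- The frequencies $|\xi|\le2^{l_-}$ contribute $V_{l_-}+\mathcal O(\sigma^2/L^2)$.
- The frequencies $2^{l_-}<|\xi|\le A$ contribute at most $\sigma^2/\sqrt L$ in absolute value.
- For the frequencies $|\xi|>A$, note that $Ar_j\ge2^lr_j>T$. By (7), $\int_{|\xi|>A/2}S\le2\sigma^2$, and replacing $q^2$ by $1$ costs $\mathcal O(\delta\sigma^2)$. The Fourier transform of a ball of radius $t$ is at most $Ct^{m-1}/|v|$ in absolute value. Writing $S$ as a mixture of balls gives
$$\Big|\int_{|\xi|>A}\cos(\xi\cdot v)S\Big|\le\frac C{A|v|}\int_{|\xi|>A/2}S\le\frac{C\sigma^2}L .$$

So on the points with zero frozen digits, the covariances of $Y$ and $Z$ differ by at most $C\sigma^2/\sqrt L$. By Fact 3, the expected maxima over these points and over the $N$ copies differ by at most $C\sigma L^{1/4}$.

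There are at most $\exp(C\sqrt L\log L)$ choices of the frozen digits. For either field, all choices give maxima with the same law, and these maxima are $\sigma$-sub-Gaussian about their mean. Maximizing over the choices therefore raises the expectation by at most $C\sigma L^{1/4}\sqrt{\log L}$. This proves (16). In particular,
$$\tfrac12L^{3/10}\sigma\le z_c-\bar Z\le\tfrac32L^{3/10}\sigma .$$

*Admissibility.* Let $Z^*$ be the grid maximum of one copy of $Z$, and put $t=\bar Z-2\sigma$. By Gaussian concentration, the maximum of $N$ copies exceeds $z_c$ with probability at most $1/2$, and exceeds $t$ with probability at least $1/2$. Hence
$$\mathbb P(Z^*>z_c)\le1/N,\qquad \mathbb P(Z^*>t)\ge1/(2N).$$
Since $\max_cZ\le Z^*+\varepsilon_j$ w.o.p., the first condition in (2) holds.

For the second condition, fix a grid point $x$. Write $Z$ as $\zeta\operatorname{Cov}(Z(x),Z(\cdot))/\sigma$ plus an independent field, where $\zeta=Z(x)/\sigma$ is standard normal. If $x$ is the grid maximizer, it remains so when $\zeta$ is increased. Shift $\zeta$ by $s=2L^{3/10}$ and sum over $x$ to obtain
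$$\mathbb P(Z^*>t+s\sigma)\ge\mathbb E\big[\mathbf 1\{Z^*>t\}\,e^{-sZ^*/\sigma-s^2/2}\big]\ge\frac1{4N}e^{-CL^{4/5}} .$$
The last step uses the union bound $\mathbb P(Z^*>C\sigma\sqrt L)\le1/(4N)$. Since $t+s\sigma\ge z_c$, the second condition holds. ∎

**Proof of Proposition 1.** Insert Lemma 6 into Lemma 2, sum over the $J\le CL$ depths, and take the infimum over policies. This gives (3). Part (a) is the case $K=1$. Part (b) follows by applying Lemma 7 to the $\mathcal O(L^{m+1})$ entries of the table. ∎

**Proof of Corollary 1.** Let $g\sim\mathcal{GP}(0,k_{3/2})$ be independent of $f$. Put $\tau=N^{-p-4}$ and $f'=f+\tau g$. The kernel $k'$ of $f'$ satisfies Assumption 1 with parameter $2p+9$. For any query sequence, the regrets for $f$ and $f'$ differ by at most $2N\tau\sup_{\mathcal X}|g|$.

W.o.p. all noisy observations of $f$ are within $N^{-3}$ of the corresponding values of $f'$. Lemmas 2 and 6 therefore bound the expected regret by $K\Lambda(1+\mathcal R_N^*(k'))$.

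It remains to compare the two benchmarks. Any policy for noisy observations of $f$ can be run on $f'$ with simulated noise. Given $f$ and $g$, the two transcripts have Kullback–Leibler divergence at most $N\tau^2\sup g^2/(2\lambda)$. By Pinsker's inequality their total variation distance is at most $N^{-3}\sup|g|$. The regret for $f$ lies in $[0,2N\sup|f|]$. Taking expectations gives $\mathcal R_N^*(k')\le\mathcal R^*_{N,\lambda}(k)+1$. ∎

### A.6 Bounds for fixed and for common kernels

In this subsection constants may also depend on the fixed kernel.

**Proof of Proposition 2(a).** Assumption 1(b) holds on $\mathcal X$ for a suitable $p$. W.o.p. every cell of the regular partition satisfies
$$\sup_c|f-f(x_c)|\le L\Delta(c)+N^{-3}.$$
For the polynomially many cells with a side longer than $\varrho$ this is Fact 1, and for all others it is (4).

The leaf containing a maximizer thus has utility at least $f^*-N^{-3}$, and so does every selected cell. If a selected cell has longest side $r$, all its points consequently have gap at most $CLr^\alpha+2N^{-3}$.

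Consider a depth with $r^\alpha\ge1/N$, and let $u=CLr^\alpha$ bound this gap. The function $h_x=k(x,\cdot)/L$ has norm $1/L$, and
$$h_x(x)-h_x(y)=\frac{d(x,y)^2}{2L}\ge\frac{|x-y|^2}{2C_0^2L}.$$
So Lemma 3(i) applies with a power of two $\rho\asymp Lr^{\alpha/2}$. The set $\{\operatorname{gap}\le u\}$ therefore has expected volume at most $C\rho^m$.

Cells of this depth have disjoint interiors and volume at least $(r/2)^m$. Each expansion makes two evaluations inside the cell. The expected regret from this depth is thus at most
$$Cu(\rho/r)^m\le CL^{m+1}(r^\alpha)^{1-1/\kappa}.$$

Put $\theta=N^{-\min(1,\kappa)}$. The $\mathcal O(L)$ depths with $r^\alpha\ge\theta$ contribute $\mathcal O(L^{m+2}N^{\max\{0,1-\kappa\}})$. All deeper cells together contribute at most $CNL\theta$. ∎

**Proof of Proposition 2(b).** *A building block.* Take a nonzero smooth radial function on $\mathbb R^{m+2}$ supported in the ball of radius $1/2$. Convolve it with itself, restrict the result to $\mathbb R^m$, and normalize it to unit variance. This is a smooth covariance that vanishes at distances at least $1$. Its spectral density is the marginal of a radial density $\Psi$ on $\mathbb R^{m+2}$. It therefore equals $2\pi\int_{|\xi|}^\infty\Psi(t)t\,dt$, which is nonincreasing.

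Let $g_1,g_2,\dots$ be independent fields with this covariance. Let $f_0$ be an independent Matérn field with $\nu=3$, so that its paths are $C^2$. For scales $\ell_n\le1$ to be chosen, put
$$f(x)=f_0(x)+\sum_{n\ge1}a_ng_n(x/\ell_n),\qquad a_n=2^{-n}\ell_n^\alpha .$$
The $n$-th term has canonical metric at most $Ca_n\min(1,|x-y|/\ell_n)\le C2^{-n}|x-y|^\alpha$. The field $f_0$ supplies the lower bounds on $d$ and $S$. After normalizing the variance, all the required hypotheses hold.

*Choice of the scales.* Suppose $\ell_1,\dots,\ell_{n-1}$ have been chosen. Let $H$ be $f_0$ plus the first $n-1$ terms, and let $H^*=\max_{\mathcal X}H$.

With positive probability $H$ has an interior maximizer. Indeed, its covariance with the value at the center of $\mathcal X$ has a strict maximum there, so a sufficiently large central value exceeds all boundary values. By Taylor's formula there are $p_n,b_n>0$ such that, with probability at least $p_n$ and for all small $a$, we have $H\ge H^*-a$ on a cube of side $b_n\sqrt a$ in $\mathcal X$.

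Put $\epsilon=1/(4n)$ and
$$M=\lfloor(b_n\sqrt{a_n}/\ell_n)^m\rfloor,\qquad N_n=\lfloor M^{1-3\epsilon}\rfloor,\qquad t_s=\sqrt{2(1-s\epsilon)\log M}\quad(s=1,2).$$
We let $\ell_n\to0$, so that $M\to\infty$.

Given $H$, the cube for $a=a_n$ contains $M$ points at which $g_n(\cdot/\ell_n)$ takes independent standard normal values. One of these exceeds $t_1$ with probability $1-o(1)$.

Now take any policy with $N_n$ queries. Call an $\ell_n$-tile visited if a query is at distance less than $\ell_n$ from it. At most $CN_n$ tiles are visited. As in Step 1 of Lemma 6, being visited is independent of the values of $g_n(\cdot/\ell_n)$ on the tile. By the Borell–TIS inequality, the probability that some query has $g_n(x/\ell_n)>t_2$ is at most
$$CN_n\,e^{-(t_2-C)^2/2}=M^{-\epsilon+o(1)} .$$
This bound is uniform in the policy and in the later scales.

We require the later scales to be so small that the expected supremum norm of the sum of all later terms is at most $p_na_n/4$. This is possible because the $n'$-th term has expected supremum norm at most $Ca_{n'}\sqrt{\log(2/\ell_{n'})}$, which tends to zero with $\ell_{n'}$. Each scale is subject to only finitely many such requirements.

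For small $\ell_n$, with probability at least $p_n/2$, every query therefore has gap at least $a_n(t_1-t_2-3)\ge a_n$. Hence $\mathcal R^*_{N_n}\ge p_na_nN_n/2$.

As $\ell_n\to0$, we have $\log(1/a_n)/\log N_n\to\kappa/(1-3\epsilon)$. So we may fix $\ell_n$ with $N_n\ge n$ and
$$\frac{\log\mathcal R^*_{N_n}}{\log N_n}\ge1-\frac\kappa{1-3\epsilon}-\frac1n .$$
Letting $n\to\infty$ gives the lower bound. Part (a) gives the matching upper bound. ∎

**Proof of Proposition 3.** Lemma 1(i) and Lemma 4 do not use Assumption 1(c). By (1) and Lemma 1(i), w.o.p. every cell containing the point $x^\circ$ from Lemma 2 has utility at least $f^*$. A selected cell of depth $j$ therefore has $\operatorname{gap}(x_c)\le L^2\omega_j$. The centers of its children have gap at most $CL^2\omega_j\le CL^2$.

For $j<J$, the growth condition provides a power of two $\rho\in[r_j,CL^{4/\gamma}r_j]$ such that $\rho\ge1$ or $\omega(\rho)\ge L^4\omega_j$. In the first case there are at most $2^m$ $\rho$-tiles. In the second, Lemma 4 shows that the selected centers lie in at most $C$ $\rho$-tiles in expectation.

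By (5), the expected number of expansions at each of the $\mathcal O(L)$ depths is polylogarithmic. Initializing the roots costs at most $\Lambda$, and step 3 of the algorithm costs at most $NL^2\omega_J=L^2$. ∎
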